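# A Counting Proof of Consistency for Anchor Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Stratos, Collins and Hsu (2016) that their algorithm recovers an anchor hidden Markov model from exact statistics. The main task is to show that a greedy search finds one anchor word for each hidden state. Earlier proofs use induction, relying in each round on the linear independence of the projected vertices not yet found. We instead use one variance identity to show that no state can emit two of the selected words. There are as many selected words as states, so each selected word is an anchor.

## 1 Introduction

An anchor hidden Markov model (A-HMM) is an HMM in which every hidden state has a word of its own. Stratos et al. (2016) proposed these models for unsupervised part-of-speech tagging. Their main result, Theorem 4.1, states that the algorithm **Learn-Anchor-HMM** returns the true parameters when it is given exact statistics of the model.

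The algorithm represents words by vectors and repeatedly selects the word farthest from the span of those already selected. Once the selected words are known to be anchors, the parameters follow by routine algebra. For the selection step, Stratos et al. refer to Arora et al. (2013). The simplest proofs of that step known to us are those of Gillis and Vavasis (2014) and Ma et al. (2014). Both show that if the first $k-1$ selections are anchors of distinct states, then the $k$-th is an anchor of a new state.

In this work, we ask less of each round. We show only that a state emitting the $k$-th selected word has its vector enter the span exactly in round $k$. This requires no knowledge of whether earlier rounds succeeded. A vector can enter the span only once, so the pigeonhole principle finishes the argument. The proof covers the original algorithm, every admissible context variable, and every way of breaking ties. It uses only elementary probability and linear algebra.

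Sections 2 and 3 fix the notation and the model. Section 4 contains the algorithm and the complete proof. Section 5 compares the proof with earlier ones.

## 2 Notation

Let $[n]=\{1,\dots,n\}$, and let $\Delta^{m-1}$ be the set of probability vectors in $\mathbb R^m$. For a matrix $M$, the column vector $M_i$ is its $i$-th row and $M^+$ is its Moore–Penrose pseudoinverse. The matrix $\mathrm{diag}(v)$ has diagonal $v$ and zeros elsewhere. All norms are Euclidean.

## 3 The Anchor Hidden Markov Model

An HMM with words $[n]$ and hidden states $[m]$ has parameters $(\pi,T,O)$. It starts in state $h$ with probability $\pi_h$, moves from $h$ to $h'$ with probability $T_{h',h}$, and produces word $x$ in state $h$ with probability $O_{x,h}$. We say that $h$ *emits* $x$ if $O_{x,h}>0$.

**Definition 3.1** (Stratos et al., 2016). *A word is an **anchor** of $h$ if it is emitted by $h$ and by no other state. An HMM is an **A-HMM** if every state has an anchor.*

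## 4 Parameter Estimation for A-HMMs

### 4.1 Random Variables

Run an A-HMM for $N\ge2$ steps to obtain states $H_1,\dots,H_N$ and words $X_1,\dots,X_N$. Let $I$ be an independent uniform position in $[N-1]$. A *context* is any integrable random vector $Y_I\in\mathbb R^d$ that is conditionally independent of $X_I$ given $H_I$. The algorithm receives

$$
\begin{aligned}
u^\infty_x&=P(X_I=x), & \mathcal B_{x,x'}&=P(X_I=x,\ X_{I+1}=x'),\\
u^1_x&=P(X_1=x), & \Omega_x&=\mathbf E[Y_I\mid X_I=x].
\end{aligned}
$$

As in the original theorem, we assume that $\bar\pi_h:=P(H_I=h)$ is positive for every $h$. The definition of $\Omega$ presupposes that every $u^\infty_x$ is positive. This loses nothing, since a word with $u^\infty_x=0$ is emitted by no state and can be dropped.

Put $\widetilde O_{x,h}=P(H_I=h\mid X_I=x)$ and $\Theta_h=\mathbf E[Y_I\mid H_I=h]$. Writing $P(X_I=x,H_I=h)$ in two ways gives

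$$u^\infty_x\,\widetilde O_{x,h}=O_{x,h}\,\bar\pi_h, \tag{1}$$

so $\widetilde O_{x,h}>0$ exactly when $h$ emits $x$. Conditioning on $H_I$ and using conditional independence gives

$$\Omega_x=\sum_{h=1}^m\widetilde O_{x,h}\,\Theta_h. \tag{2}$$

In particular, $\Omega_x=\Theta_h$ when $x$ is an anchor of $h$. Thus every $\Theta_h$ is a row of $\Omega$.

### 4.2 The Learning Algorithm

> **Learn-Anchor-HMM**
>
> **Input:** $\Omega$, $m$, $\mathcal B$, $u^\infty$, $u^1$
>
> - Set $V_0=\{0\}$. For $k=1,\dots,m$, let $Q_k$ be the orthogonal projection onto $V_{k-1}^\perp$, choose any
> $$a_k\in\arg\max_{x\in[n]}\|Q_k\Omega_x\|, \tag{3}$$
> and set $V_k=\mathrm{span}(\Omega_{a_1},\dots,\Omega_{a_k})$.
>
> - Form $W\in\mathbb R^{n\times m}$ with rows
> $$W_x\in\arg\min_{w\in\Delta^{m-1}}\Big\|\Omega_x-\sum_{k=1}^m w_k\Omega_{a_k}\Big\|. \tag{4}$$
>
> - Set $p=W^\top u^\infty$ and
> $$\hat O=\mathrm{diag}(u^\infty)\,W\,\mathrm{diag}(p)^{-1}, \tag{5}$$
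> $$\hat\pi=\hat O^+u^1,\qquad \hat T=\big(\mathrm{diag}(p)^{-1}\hat O^+\mathcal B\,(\hat O^\top)^+\big)^\top. \tag{6}$$
>
> **Output:** $(\hat\pi,\hat T,\hat O)$

Figure 1: The algorithm of Stratos et al. (2016), with its factorization subroutine written out. Their equation (5) prints the $m\times m$ diagonal factor on the left. We place it on the right, as the dimensions and their entrywise formula require.

### 4.3 Consistency of the Algorithm

We first show that the selection rule (3) finds anchors.

**Proposition 4.1.** *If $\mathrm{rank}(\Omega)=m$, then $\Omega_{a_1},\dots,\Omega_{a_m}$ are linearly independent, and $a_1,\dots,a_m$ are anchors of $m$ different states.*

*Proof.* Fix $k\in[m]$. Since $\dim V_{k-1}<m$, some row of $\Omega$ lies outside $V_{k-1}$, and hence so does the farthest row $\Omega_{a_k}$. This gives the independence.

By (2), the vectors $Q_k\Theta_h$, weighted by $\widetilde O_{a_k,h}$, have mean $Q_k\Omega_{a_k}$. Their variance is

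$$
\sum_h\widetilde O_{a_k,h}\,\|Q_k(\Theta_h-\Omega_{a_k})\|^2
=\sum_h\widetilde O_{a_k,h}\,\|Q_k\Theta_h\|^2-\|Q_k\Omega_{a_k}\|^2\le0, \tag{7}
$$

where the inequality holds by (3), because each $\Theta_h$ is a row of $\Omega$. So every term on the left vanishes. As $\ker Q_k=V_{k-1}$,

$$h\text{ emits }a_k\quad\Longrightarrow\quad\Theta_h\in\Omega_{a_k}+V_{k-1}\subseteq V_k\setminus V_{k-1}. \tag{8}$$

The layers $V_k\setminus V_{k-1}$ are pairwise disjoint. Hence the $m$ nonempty sets $\{h: h\text{ emits }a_k\}$ are pairwise disjoint subsets of $[m]$, and each must have exactly one element. □

The theorem of Stratos et al. now follows by substitution.

**Theorem 4.1.** *Let $(\pi,T,O)$ be an A-HMM with $\bar\pi_h>0$ for all $h$, and let $Y_I$ be any context with $\mathrm{rank}(\Omega)=m$. Then the output of **Learn-Anchor-HMM** equals $(\pi,T,O)$ up to a permutation of the hidden states.*

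*Proof.* By Proposition 4.1, we may relabel the states so that $a_h$ is an anchor of $h$. The vectors $\Theta_h=\Omega_{a_h}$ are linearly independent, so by (2) the objective in (4) vanishes at $w=\widetilde O_x$ and nowhere else. Thus $W=\widetilde O$. Summing (1) over $x$ gives $p=\bar\pi$, and then (1) and (5) give $\hat O=O$.

Summing over hidden states gives $u^1_x=\sum_h O_{x,h}\pi_h$ and $\mathcal B_{x,x'}=\sum_{h,h'}O_{x,h}\,\bar\pi_h\,T_{h',h}\,O_{x',h'}$. In matrix form,

$$u^1=O\pi,\qquad \mathcal B=O\,\mathrm{diag}(\bar\pi)\,T^\top O^\top. \tag{9}$$

Rows $a_1,\dots,a_m$ of $O$ form an invertible diagonal matrix. So $O$ has full column rank, and both $O^+O$ and its transpose $O^\top(O^\top)^+$ are the identity. Substituting (9) into (6) gives $\hat\pi=\pi$ and $\hat T=T$. □

The hypothesis $\mathrm{rank}(\Omega)=m$ is part of the original statement, where it enters through that paper's Proposition 4.1. The original also assumes $\mathrm{rank}(T)=m$. That assumption serves to ensure $\mathrm{rank}(\Omega)=m$ for particular contexts, such as the next word, and is not otherwise needed.

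## 5 Related Work

### 5.1 Latent-Variable Models

The model, algorithm and theorem are due to Stratos et al. (2016). Identities (1) and (2), and the passage from anchors to parameters, follow their derivation. That derivation adapts the topic-model algorithm of Arora et al. (2013) and takes the bigram identity in (9) from Hsu et al. (2012). The anchor condition goes back to the separability condition of Donoho and Stodden (2003). Our contribution is the proof of Proposition 4.1 above, which is the step that Stratos et al. obtain by citation.

### 5.2 Anchor Selection

Rule (3) is the successive projection algorithm of Araújo et al. (2001), and it coincides with column pivoting in QR factorization. Arora et al. (2013) analyze a variant under noise by a volume argument. Gillis and Vavasis (2014) and Barbarino and Gillis (2024) also give noise bounds. Those results address a harder question than Theorem 4.1, so the fair comparison is with proofs for exact input.

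The closest such proof is Lemma 1 and Theorem 1 of Gillis and Vavasis (2014). Specialized to the Euclidean norm, it has three parts:

1. A lemma shows that if some vertices are zero and the rest are nonzero and distinct, then every proper mixture is strictly shorter than the longest vertex.
2. A rank argument shows that projecting out one vertex leaves the remaining vertices linearly independent, so the lemma applies again.
3. An induction tracks which vertices have been selected and maintains this form of the residual matrix.

Ma et al. (2014) give a compact version of the same induction, with the equality case of the triangle inequality in place of part 1. Fu et al. (2015) extend exact recovery to a larger family of greedy rules.

We share with these proofs the use of convexity. The textbook identity in (7) expresses the strong convexity of the squared norm, which Gillis and Vavasis also exploit. The simplification lies in what surrounds it. Equation (7) replaces part 1, and it needs no hypothesis that the projected vertices are distinct or nonzero. Parts 2 and 3 exist to supply that hypothesis, so they are no longer needed, and a count of disjoint sets completes the proof.

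The count does not conceal the old induction. The inductive step asserts that round $k$ selects an anchor, whereas (8) holds even in situations where that assertion is false. For example, take three states with

$$\Theta_1=(3,0),\qquad\Theta_2=(1,1),\qquad\Theta_3=(-1,1),$$

one anchor for each, and a fourth word with weights $(0,\tfrac12,\tfrac12)$. Round 1 selects the anchor of state 1. Round 2 has a tie and may select the fourth word, which is not an anchor. Statement (8) still holds in both rounds, and the emitting sets $\{1\}$ and $\{2,3\}$ are disjoint. Here $\Omega$ has rank 2. When it has rank $m$, there are $m$ disjoint sets, and that alone forces them to be singletons.

## 6 Conclusion

We have proved the consistency of **Learn-Anchor-HMM** from first principles. Anchor selection reduces to one variance identity and the pigeonhole principle, and the rest is substitution. Like the original theorem, our result concerns exact statistics. A natural next question is whether an approximate form of (8) can also shorten the known analyses under noise.
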